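\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\e{\mathbf{e}}
\def\B{\mathbf{B}}
\def\G{\mathbf{G}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\vol{{\rm vol}\,}
\def\Hom{\mathbf{Hom}_{d}}

\title[Why is the $L_d$-ball optimal?]{Unit balls of constant volume: why is the $L_d$-ball optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lasserre proved that among the homogeneous polynomials $g$ of even degree $d$ whose sublevel set $\G=\{\x:g(\x)\leq1\}$ has volume at most that of the $L_d$-unit ball, $\sum_ix_i^d$ is the only one whose coefficients have least $\ell_1$-norm. His proof goes through the convexity and the derivatives of the volume, viewed as a function of $g$. We give a proof of a few lines which applies the inequality of arithmetic and geometric means twice: once to place a rescaled $L_d$-ball inside $\G$, and once to bound the volume of that ball. The same lines settle the case of generalized polynomials, with any real degree $d>0$ and any nonnegative real exponents.
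\end{abstract}

\maketitle

\section{Introduction}

The unit ball $\B_d=\{\x\in\R^n:\sum_{i=1}^nx_i^d\leq1\}$, with $d$ even, is described by a remarkably short polynomial. Lasserre \cite{las14,las16} discovered that this description solves an extremal problem. Let $\Hom$ be the space of real homogeneous polynomials $g=\sum_\alpha g_\alpha\x^\alpha$ of degree $d$ in $n$ variables, and write
\[
\Vert g\Vert_1:=\sum_\alpha\vert g_\alpha\vert,\qquad
\G:=\{\x:g(\x)\leq1\},\qquad \rho_d:=\vol(\B_d).
\]
The main theorem of \cite{las14} (Theorem 3.1 there) says that $g^*=\sum_ix_i^d$ is the only optimal solution of
\begin{equation}
\label{P1}
\P_1:\quad \inf_g\,\{\,\Vert g\Vert_1:\ \vol(\G)\leq\rho_d\,;\quad g\in\Hom\,\}.
\end{equation}

The proof in \cite{las14} is variational. A Laplace transform expresses $\vol(\G)$ as a multiple of $\int\exp(-g)\,d\x$. This shows that the volume is strictly convex in $g$, and differentiation under the integral sign identifies its gradient with moments of $\G$. The Karush--Kuhn--Tucker conditions of a lifted form of $\P_1$ are then checked at $g^*$ by means of an inequality between moments of $\B_d$, and strict convexity gives uniqueness. Strict convexity also underlies the later work of Kozhasov and Lasserre \cite{kl} on orthogonally invariant norms, and its extension to intrinsic volumes by L\^e and Nguyen-Dang \cite{le}. There the optimal solution is identified by rotational symmetry, which the $\ell_1$-norm does not have. We know of no earlier proof of the theorem outside this framework, and so we ask:

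\smallskip
{\it Can one see directly from the coefficients of $g$ that a small $\ell_1$-norm forces $\G$ to be large?}

\subsection*{Contribution}

(a) We show that one can. Share the weight $\vert g_\alpha\vert$ of each monomial among the variables, in proportion to their exponents, and let $a_i$ be the total received by $x_i$. Then $\G$ contains the ball $\{\x:\sum_ia_ix_i^d\leq1\}$. The volume of this ball depends only on the {\it product} of the $a_i$, whereas $\Vert g\Vert_1$ is their {\it sum}. Comparing the two proves Lasserre's theorem, uniqueness included (Theorem \ref{th-main}). No convexity, continuity or differentiability of the volume is used, and no optimality condition. The two explicit integrals that are part of the original statement play no role in the argument, and are evaluated in the Appendix.

(b) The same proof covers generalized polynomials $\sum_\alpha g_\alpha\vert\x\vert^\alpha$ (Theorem \ref{th-gen}). For rational exponents this is \cite[Theorem 6.3 and Corollary 6.4]{las14}, obtained there by passing to a common denominator and adapting a lemma on Hankel-type moment matrices. Neither step is needed here, and the exponents may be real.

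\smallskip
Bounding a monomial by pure powers is a classical device in the theory of nonnegative polynomials; see Hurwitz \cite{hurwitz}, Reznick \cite{reznick}, and Fidalgo and Kovacec \cite{fk}. In particular, sums of the same form as our $a_i$ occur in a sum of squares criterion of Ghasemi and Marshall \cite[Corollary 2.5]{gm}, which goes back to Lasserre \cite{las07}. In those works the device bounds a polynomial from below. Our observation is that, used as an upper bound, it is sharp enough to solve $\P_1$. The $\ell_2$-norm and Gram matrix problems of \cite{las14} are separate questions which we do not treat; see \cite{kl} for later results on them.

\section{Notation and a preliminary result}

In this section $d>0$ is any real number. For $\alpha\in\R^n_+=[0,\infty)^n$ put $\vert\alpha\vert:=\sum_i\alpha_i$ and $\vert\x\vert^\alpha:=\prod_i\vert x_i\vert^{\alpha_i}$, with $0^0=1$. Let
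\[
g^*(\x):=\sum_{i=1}^n\vert x_i\vert^d,\qquad
\B_d:=\{\x:g^*(\x)\leq1\},\qquad \rho_d:=\vol(\B_d)\in(0,\infty),
\]
which agrees with the Introduction when $d$ is an even integer. We call $g:\R^n\to\R$ positively homogeneous of degree $d$ when $g(\lambda\x)=\lambda^dg(\x)$ for all $\x$ and all $\lambda>0$. The set $\{\x:g(\x)\leq1\}$ is always denoted by $\G$, and its Lebesgue volume may be infinite.

We use two textbook facts. The first is the inequality of arithmetic and geometric means: if $t_i\geq0$, $w_i\geq0$ and $\sum_iw_i=1$, then
\begin{equation}
\label{amgm}
t_1^{w_1}\cdots t_n^{w_n}\,\leq\,w_1t_1+\cdots+w_nt_n,
\end{equation}
and when all $w_i=1/n$, equality forces $t_1=\cdots=t_n$. The second is that for $a_1,\ldots,a_n\geq0$,
\begin{equation}
\label{scaling}
\vol\Big(\Big\{\x:\sum_{i=1}^na_i\vert x_i\vert^d\leq1\Big\}\Big)\,=\,\frac{\rho_d}{(a_1\cdots a_n)^{1/d}},
\end{equation}
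by the substitution $y_i=a_i^{1/d}x_i$. If some $a_i$ vanishes, the set contains an infinite cylinder around the $x_i$-axis, and (\ref{scaling}) holds with both sides equal to $+\infty$.

\subsection*{A preliminary result}

The following remark will give uniqueness.

\begin{lem}
\label{lem-equal}
Let $g:\R^n\to\R$ be continuous and positively homogeneous of degree $d$. If $g\leq g^*$ on $\R^n$ and $\vol(\G)\leq\rho_d$, then $g=g^*$.
\end{lem}

\begin{proof}
As $\B_d\subset\G$, the set $\G\setminus\B_d$ has volume zero. Its open subset $\{g<1<g^*\}$ is therefore empty. Suppose that $g(\x)<g^*(\x)$ for some $\x$. Then $\x\neq0$, so $g^*(\x)>0$, and we may pick $t>0$ with $g(\x)<t<g^*(\x)$. The point $t^{-1/d}\x$ lies in $\{g<1<g^*\}$, a contradiction.
\end{proof}

\section{The $\ell_1$-norm problem}
\label{sec-main}

Here is \cite[Theorem 3.1]{las14} in full.

\begin{theorem}[Lasserre]
\label{th-main}
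For every even integer $d\geq2$, problem $\P_1$ in (\ref{P1}) has exactly one optimal solution, namely $g^*(\x)=\sum_{i=1}^nx_i^d$. Its sublevel set $\B_d$ satisfies
\begin{equation}
\label{constants}
\rho_d=\frac{2^n\,\Gamma(1/d)^n}{n\,d^{n-1}\,\Gamma(n/d)}\,;\qquad
\int_{\B_d}\vert x_i\vert^d\,d\x=\frac{\rho_d}{n+d},\quad i=1,\ldots,n.
\end{equation}
\end{theorem}

\begin{proof}
Since $g^*$ is feasible and $\Vert g^*\Vert_1=n$, both optimality and uniqueness follow from the implication
\begin{equation}
\label{claim}
\vol(\G)\leq\rho_d\quad\mbox{and}\quad\Vert g\Vert_1\leq n\qquad\Longrightarrow\qquad g=g^*.
\end{equation}
So let $g\in\Hom$ satisfy these two inequalities, and define
\[
a_i:=\sum_\alpha\frac{\alpha_i}{d}\,\vert g_\alpha\vert,\qquad\mbox{so that}\qquad
a_1+\cdots+a_n=\Vert g\Vert_1\leq n.
\]
By (\ref{amgm}) with $t_i=\vert x_i\vert^d$ and $w_i=\alpha_i/d$, for every $\x\in\R^n$,
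\begin{equation}
\label{majorant}
g(\x)\,\leq\,\sum_\alpha\vert g_\alpha\vert\,\vert\x\vert^\alpha
\,\leq\,\sum_\alpha\vert g_\alpha\vert\sum_{i=1}^n\frac{\alpha_i}{d}\,\vert x_i\vert^d
\,=\,\sum_{i=1}^na_i\vert x_i\vert^d.
\end{equation}
Hence $\G$ contains the set in (\ref{scaling}), and $\vol(\G)\leq\rho_d$ gives $a_1\cdots a_n\geq1$. By (\ref{amgm}) again,
\[
1\,\leq\,(a_1\cdots a_n)^{1/n}\,\leq\,\frac{a_1+\cdots+a_n}{n}\,\leq\,1.
\]
Equality holds throughout, so $a_1=\cdots=a_n=1$. Now (\ref{majorant}) reads $g\leq g^*$, and Lemma \ref{lem-equal} yields $g=g^*$. This proves (\ref{claim}).

The values in (\ref{constants}) are computed in Lemma \ref{lem-appendix}.
\end{proof}

\begin{ex}
The inscribed ball has to depend on $g$. Take $n=2$, $d=4$ and
\[
g(\x)=\tfrac32\,x_1^4+\tfrac14\,x_1^2x_2^2+\tfrac14\,x_2^4,\qquad\Vert g\Vert_1=2.
\]
Since $g(1,0)>1$, the set $\G$ does not contain $\B_4$. By (\ref{majorant}) it does contain $\{\x:\frac{13}{8}x_1^4+\frac38x_2^4\leq1\}$, whose volume is $(64/39)^{1/4}\rho_4>\rho_4$.
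\end{ex}

\subsection*{The minimum volume formulation}

Exchanging the objective and the constraint of $\P_1$ leads to
\[
\P_1':\quad\inf_g\,\{\,\vol(\G):\ \Vert g\Vert_1\leq n\,;\quad g\in\Hom\,\},
\]
the subject of \cite[Proposition 3.2]{las14}.

\begin{prop}
\label{prop-alt}
The only optimal solution of $\P_1'$ is $g^*$. Consequently every nonzero $g\in\Hom$ satisfies
\begin{equation}
\label{sharp}
\vol(\G)\,\geq\,\rho_d\,\Big(\frac{n}{\Vert g\Vert_1}\Big)^{n/d},
\end{equation}
with equality exactly for the positive multiples of $g^*$.
\end{prop}

\begin{proof}
The first assertion is again (\ref{claim}). For the second, apply the first to $\lambda g$ with $\lambda=n/\Vert g\Vert_1$, whose sublevel set $\lambda^{-1/d}\G$ has volume $\lambda^{-n/d}\vol(\G)$.
\end{proof}

\section{Extension to real exponents}

The proof of (\ref{claim}) never used the fact that the exponents are integers. This suggests the following setting.

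\begin{defn}
For a real number $d>0$, let $\mathscr{C}_d$ be the space of finite sums
\[
g(\x)=\sum_{\alpha\in\R^n_+,\ \vert\alpha\vert=d}g_\alpha\,\vert\x\vert^\alpha,\qquad g_\alpha\in\R,
\]
with $\Vert g\Vert_1:=\sum_\alpha\vert g_\alpha\vert$.
\end{defn}

\begin{theorem}
\label{th-gen}
For every real $d>0$, the problem
\[
\inf_g\,\{\,\Vert g\Vert_1:\ \vol(\G)\leq\rho_d\,;\quad g\in\mathscr{C}_d\,\}
\]
has $g^*(\x)=\sum_{i=1}^n\vert x_i\vert^d$ as its only optimal solution, and (\ref{constants}) holds.
\end{theorem}

\begin{proof}
Let $g\in\mathscr{C}_d$ satisfy $\vol(\G)\leq\rho_d$ and $\Vert g\Vert_1\leq n$. The function $g$ is continuous and positively homogeneous of degree $d$, and for each of its exponents $\alpha$ the weights $\alpha_i/d$ are nonnegative with sum $1$. So the proof of (\ref{claim}) applies word for word, and gives $g(\x)=g^*(\x)$ for all $\x$. The coefficients agree as well: evaluating at the unit vector $\e_i$ shows that $\vert x_i\vert^d$ has coefficient $1$ in $g$, and then $\Vert g\Vert_1\leq n$ forces all other coefficients to vanish. For (\ref{constants}), see Lemma \ref{lem-appendix}.
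\end{proof}

A fortiori, $g^*$ is the only optimal solution over any subspace of $\mathscr{C}_d$ that contains it. Restricting to exponents with a fixed denominator, or to rational exponents, gives Theorem 6.3 and Corollary 6.4 of \cite{las14}, respectively.

\section{Appendix}

The volume of $\B_d$ has been known since Dirichlet. For completeness we include the standard computation by level sets (compare \cite[Lemma 3.3]{le}).

\begin{lem}
\label{lem-appendix}
The identities (\ref{constants}) hold for every real $d>0$.
\end{lem}

\begin{proof}
By (\ref{scaling}), $\vol(\{g^*\leq t\})=\rho_d\,t^{n/d}$ for $t>0$. Writing $e^{-g^*(\x)}=\int_{g^*(\x)}^\infty e^{-t}\,dt$ and using Tonelli's theorem,
\[
\Big(\frac{2\,\Gamma(1/d)}{d}\Big)^n
=\Big(\int_\R e^{-\vert s\vert^d}ds\Big)^n
=\int_{\R^n}e^{-g^*(\x)}\,d\x
=\rho_d\int_0^\infty t^{n/d}e^{-t}\,dt.
\]
The last integral equals $\frac nd\,\Gamma(n/d)$, which gives the first identity. In the same way,
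\[
\int_{\B_d}g^*(\x)\,d\x
=\int_0^1\vol(\{t<g^*\leq1\})\,dt
=\rho_d\int_0^1(1-t^{n/d})\,dt=\frac{n\,\rho_d}{n+d}.
\]
By symmetry the $n$ terms $\vert x_i\vert^d$ of $g^*$ contribute equally, which gives the second.
\end{proof}

\begin{thebibliography}{9}

\bibitem{fk}
C. Fidalgo and A. Kovacec, {\it Positive semidefinite diagonal minus tail forms are sums of squares}, Math. Z. {\bf 269} (2011), 629--645.

\bibitem{gm}
M. Ghasemi and M. Marshall, {\it Lower bounds for polynomials using geometric programming}, SIAM J. Optim. {\bf 22} (2012), 460--473; arXiv:1106.1666.

\bibitem{hurwitz}
A. Hurwitz, {\it \"Uber den Vergleich des arithmetischen und des geometrischen Mittels}, J. Reine Angew. Math. {\bf 108} (1891), 266--268.

\bibitem{kl}
K. Kozhasov and J. B. Lasserre, {\it Nonnegative forms with sublevel sets of minimal volume}, arXiv:1909.10935 (2019).

\bibitem{las07}
J. B. Lasserre, {\it Sufficient conditions for a real polynomial to be a sum of squares}, Arch. Math. (Basel) {\bf 89} (2007), 390--398.

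\bibitem{las14}
J. B. Lasserre, {\it Unit balls of constant volume: which one has optimal representation?}, arXiv:1408.1324 (2014).

\bibitem{las16}
J. B. Lasserre, {\it Convex optimization and parsimony of $L_p$-balls representation}, SIAM J. Optim. {\bf 26} (2016), 247--273.

\bibitem{le}
T. M. L\^e and K.-H. Nguyen-Dang, {\it Computing intrinsic volumes of sublevel sets and applications}, arXiv:2510.24001 (2025).

\bibitem{reznick}
B. Reznick, {\it Forms derived from the arithmetic-geometric inequality}, Math. Ann. {\bf 283} (1989), 431--464.

\end{thebibliography}

\end{document}
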